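\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Hol}{\mathcal{H}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\rS}{r_{\mathrm S}}
\newcommand{\rM}{r_{\mathrm M}}
\newcommand{\rL}{r_{\mathrm{LS}}}

\title{The Limits of Deep Neural Network Estimators\\ in Autoregressions with ARCH Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
This paper determines how far the guarantees of \citet{brown} for deep neural network (DNN) estimators extend beyond subgaussian data. I consider an autoregression of order $d$ with a bounded $p$-smooth mean and Gaussian ARCH errors. The process is exponentially $\beta$-mixing and has Pareto tails of index $\kappa>2$. Up to logarithms, the minimax squared $L^2$-error on the whole state space is $n^{-1/(1+\max\{d/(2p),\,(d+2)/\kappa\})}$, whereas the optimally tuned least squares DNN has rate $n^{-1/(1+\max\{d/(2p),\,d/\kappa\}+2/\kappa)}$. The DNN is therefore minimax if and only if $\kappa\le 2p$. Its lower bound holds for one fixed process, simultaneously over depths, widths and empirical risk minimizers, so selecting the architecture cannot remove it. Median and Huber regression also miss the rate of \citet{stone} by a power of $n$, for every $\kappa$. Fitting a separate network in each dyadic volatility range attains the minimax rate without knowledge of $p$ or $\kappa$.
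\end{abstract}

\section{Introduction}

Deep neural networks (DNNs) are widely used to predict financial returns (e.g., \citealp{gu}). Returns are volatile after large movements, and the benchmark description of this is the ARCH model of \citet{engle}. Nonparametric theory for autoregressions with such errors usually measures the error at a point or on a compact set \citep{masry,hoffmann,kurisu}. A network trained on the whole series, however, also sees the turbulent periods in which the lags are far from the origin.

\citet{brown} removes the compactness requirement. Extending \citet{farrell}, he shows that fully connected ReLU networks with unrestricted weights attain the rate of \citet{stone}, up to logarithms, when the data are exponentially $\beta$-mixing and subgaussian. He gives AR-ARCH models as a reason to allow unbounded covariates, and suggests that the tail condition can be relaxed at some cost. It has to be relaxed to cover Engle's model. Even with Gaussian innovations, that model has Pareto tails with a finite index $\kappa$ \citep{kesten,basrak}.

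This paper finds the cost, and separates the part that every estimator must pay from the part that is due to the DNN estimator. For $d$ lags and smoothness $p$, the squared errors are of order $n^{-r}$ up to logarithms, with three relevant exponents:
\begin{equation}\label{eq:exponents}
\frac1{\rS}=1+\frac d{2p},\qquad
\frac1{\rM}=1+\max\Big\{\frac d{2p},\frac{d+2}\kappa\Big\},\qquad
\frac1{\rL}=1+\max\Big\{\frac d{2p},\frac d\kappa\Big\}+\frac2\kappa .
\end{equation}
Here $\rS$ is Stone's exponent.

First, Theorems \ref{thm:minimax} and \ref{thm:strat} show that $\rM$ is the minimax exponent. Stone's rate thus remains attainable exactly when $\kappa\ge 2p(d+2)/d$.

Next, Theorem \ref{thm:main} bounds the error of DNN estimators from both sides. For depth $L$, width $H$ and $D=(LH)^2$, the usual stochastic error $D/n$ becomes $(D/n)^{\kappa/(\kappa+2)}$. This holds for least squares, for median regression, and for Huber regression with any threshold. Theorem \ref{thm:noarch} deduces that $\rL$ is the best exponent available to least squares networks. It is strictly smaller than $\rM$ whenever $\kappa>2p$, so the estimator is suboptimal for arbitrarily weak ARCH effects. As an illustration, take one lag, a Lipschitz mean, and ARCH coefficient $15^{-1/3}\approx0.41$, so that $\kappa=6$. The minimax rate is $n^{-2/3}$, the best least squares network has rate $n^{-6/11}$, and the architectures of \citet{brown} have rate $n^{-1/2}$.

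The closest earlier work is \citet{fan}, who study ReLU networks for i.i.d.\ data with bounded covariates and noise with uniformly bounded conditional moments. They show that heavy tails slow least squares, give lower bounds for a least favorable noise distribution and a suitably chosen approximate minimizer, and show that Huber regression restores the usual rate under symmetric noise. Related results for least squares are due to \citet{han} and \citet{kuchibhotla}. The mechanism here is different. The noise is conditionally Gaussian, its large values are concentrated in one part of the covariate space, and a robust loss does not restore the rate. The lower bounds also hold for every minimizer in a fixed standard model. For i.i.d.\ data with bounded conditional variance, \citet{kkw} obtain Stone's rate when the covariates have more than $2p$ moments, by smoothing more heavily far from the origin. Theorem \ref{thm:strat} uses that idea, and Theorem \ref{thm:minimax} shows that ARCH errors raise the threshold. Neural estimation of nonparametric GARCH models is studied by \citet{deng}. To my knowledge, neither $\rM$ nor $\rL$ has been obtained before.

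Section \ref{sec:setting} describes the model and gives the minimax lower bound. Section \ref{sec:dnn} gives the results for DNNs, and Section \ref{sec:conc} concludes. All proofs are in the appendix.

\paragraph{Notation}
For $x\in\R^d$ let $\jb{x}=\max\{1,\|x\|_\infty\}$, and for $R\ge1$ let $U_R=[R,2R]^d$. The positive constants $c,C$ may change between occurrences. They depend only on $p$, $d$, the ARCH coefficients, and the constant $C_\theta$ below. I write $x_n\lessapprox y_n$ if $x_n\le y_n(\log n)^C$ for all large $n$, and $x_n\approx y_n$ if also $y_n\lessapprox x_n$. The abbreviation w.p.a.1 means with probability approaching one, uniformly in the mean function.

\section{The model and its minimax rate}\label{sec:setting}

\subsection{Estimation setting}

Write $p=p_0+p_1$ with $p_0\in\{0,1,\dots\}$ and $p_1\in(0,1]$. Let $\Hol^p$ be the set of functions on $\R^d$ whose partial derivatives of orders $0,\dots,p_0$ are bounded by one and are H\"older continuous with exponent $p_1$ and constant one. These functions satisfy the smoothness assumption of \citet{brown}, and the following is a case of his regression example.

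\begin{assumption}\label{as:model}
Let $X_t=(Y_{t-1},\dots,Y_{t-d})$ and
\[
Y_t=f_0(X_t)+h(X_t)\xi_t,\qquad h(x)^2=\alpha_0+\sum_{i=1}^d\alpha_ix_i^2 ,
\]
where $f_0\in\Hol^p$, $\alpha_0,\dots,\alpha_d>0$ and $\sum_{i=1}^d\alpha_i<1$. Each $\xi_t$ is standard normal and independent of the past.
\end{assumption}

When $f_0=0$ the stationary solution $Y^\circ_t$ is Engle's ARCH process. By Kesten's theorem there is a $\kappa$ such that $R^\kappa\Pr(|Y^\circ_t|>R)$ has a finite positive limit as $R\to\infty$ \citep[Theorem 3.1 and Corollary 3.5]{basrak}. Since $Y_t^\circ$ has finite variance, $\kappa>2$. For $d=1$ the index solves $\alpha_1^{\kappa/2}\E|\xi_t|^\kappa=1$, so every $\kappa\in(2,\infty)$ occurs.

The next lemma shows that a bounded mean does not change the index. Tails of AR(1)-ARCH(1) models with a linear mean are studied by \citet{borkovec}. Here the bounds have to be uniform in $f_0$, and they come from a pathwise comparison with $Y_t^\circ$.

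\begin{lemma}\label{lem:arch}
Under Assumption \ref{as:model}, the following hold for all $t\ge1$ and $R\ge1$.
\begin{enumerate}
\item The Markov chain $\{X_t\}$ has a unique invariant distribution $\pi$. Given $X_1=x$, the law of $X_t$ is within $C\jb{x}^2e^{-ct}$ of $\pi$ in total variation. The stationary process $Z_t=(Y_t,X_t)$ has mixing coefficients $\beta(j)\le Ce^{-cj}$.
\item $\Pr(\jb{X_t}\ge R)\le CR^{-\kappa}$, both when $X_1\sim\pi$ and when $X_1=0$.
\item $\pi$ has density at least $cR^{-\kappa-d}$ on $U_R$.
\end{enumerate}
\end{lemma}

The sample $Z_1,\dots,Z_n$ is drawn from the stationary process; Remark \ref{rem:start} treats fixed initial values. The theoretical and empirical errors of an estimator are
\[
\|\hat f-f_0\|^2=\int(\hat f-f_0)^2\,d\pi,\qquad
\|\hat f-f_0\|_n^2=\frac1n\sum_{t=1}^n\big[\hat f(X_t)-f_0(X_t)\big]^2 .
\]
A statement about $\Err(\hat f)$ is meant to hold for both.

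\subsection{A lower bound for all estimators}

\begin{theorem}\label{thm:minimax}
Under Assumption \ref{as:model}, for all large $n$,
\[
\inf_{\hat f}\sup_{f_0\in\Hol^p}\Pr\big(\|\hat f-f_0\|^2\ge c\,n^{-\rM}\big)\ge\frac12 .
\]
The infimum is over all estimators, including those that know $h$.
\end{theorem}

A unit cube at distance $R$ from the origin is visited about $nR^{-\kappa-d}$ times, and the noise there has variance of order $R^2$. Beyond $R=n^{1/(\kappa+d+2)}$, even the average of $f_0$ over such a cube cannot be learned. That region has probability of order $n^{-\kappa/(\kappa+d+2)}$, which explains the second branch of $\rM$.

\section{Fully connected deep neural networks}\label{sec:dnn}

\subsection{Architectures and criteria}

As in \citet{brown}, let $\Net(L,H,B)$ be the class of fully connected ReLU networks on $\R^d$ with $L$ hidden layers of width $H$, unrestricted weights, and output truncated to $[-B,B]$. Call $D=(LH)^2$ the \emph{size} of the architecture. By \citet{bartlett},
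\begin{equation}\label{eq:pdim}
\mathrm{Pdim}\big(\Net(L,H,B)\big)\le CD\log(2D).
\end{equation}
A \emph{DNN estimator} is any $\hat f\in\Net(L,H,B)$ such that
\begin{equation}\label{eq:fhat}
Q_n(\hat f)\le\inf_{f\in\Net(L,H,B)}Q_n(f)+\theta_n,\qquad
Q_n(f)=\frac1n\sum_{t=1}^n\ell\big(Y_t-f(X_t)\big).
\end{equation}

\begin{assumption}\label{as:est}
The output bound and optimization error satisfy $2\le B\le(\log n)^2$ and $0\le\theta_n\le C_\theta n^{-\rS}$. The loss $\ell$ is even and convex, and for some $T\in[1,\infty]$,
\[
\min\{y,T\}\le\ell'(y)\le\min\{1+y,T\}\quad\text{for almost every }y>0 .
\]
The quantities $B$, $\ell$ and $T$ are nonrandom and may depend on $n$.
\end{assumption}

The conditions on $B$ and $\theta_n$ include the choices in Brown's regression and quantile corollaries. Least squares has $\ell(y)=y^2/2$ and $T=\infty$. Median regression has $\ell(y)=|y|$ and $T=1$. Huber's loss with threshold $T\ge1$ qualifies, and a smaller threshold qualifies with $T=1$ after the loss is rescaled. Since the noise is symmetric, all of these criteria have target $f_0$.

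\subsection{Upper and lower error bounds}

Define
\[
a=\frac{\min\{2p,\kappa\}}d,\qquad
\gamma=\frac\kappa{\kappa+2},\qquad
\Lambda=\max\Big\{1,\frac{(n/D)^{1/(\kappa+2)}}T\Big\}.
\]
For least squares $\Lambda=1$.

\begin{theorem}\label{thm:main}
Suppose Assumptions \ref{as:model} and \ref{as:est} hold. There are integers $L_0,H_0$, depending only on $(p,d)$, and a constant $A$ with the following property. W.p.a.1, simultaneously for all $L\ge L_0$, all $H\ge H_0$, and all $\hat f$ satisfying \eqref{eq:fhat}:
\begin{enumerate}
\item If $D\le n$, then $\Err(\hat f)\le(\log n)^A\big[\Lambda D^{-a}+(D/n)^\gamma\big]$.
\item If $D\le n(\log n)^{-A}$ and $\Lambda D^{-a}\le(\log n)^{-A}(D/n)^\gamma$, then
\[
\Err(\hat f)\ge(\log n)^{-A}(D/n)^\gamma .
\]
\item If $D>n(\log n)^{-A}$, then $\|\hat f-f_0\|_n^2\ge(\log n)^{-3A}$.
\end{enumerate}
\end{theorem}

Part (ii) is the main point. Whenever the second term in (i) dominates, it is the actual error, for every $f_0\in\Hol^p$ and every minimizer. To see why, let $R=(n/D)^{1/(\kappa+2)}$ and cut $U_R$ into about $D$ cells. Each cell receives about $R^2$ observations with noise of standard deviation about $R$. The cell averages of the noise are then of order one, and a network of size $D$ can reproduce their signs. No network that stays much closer to $f_0$ can lower the criterion by as much. The region involved has probability of order $R^{-\kappa}=(D/n)^\gamma$. Locating a minimizer by comparing these two gains is an idea that appears in \citet{birge} and \citet{chatterjee}.

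Both growth regimes of \citet{brown} have $D\approx n^{d/(2p+d)}$, so the next result gives their exact rate.

\begin{corollary}\label{cor:brown}
In the setting of Theorem \ref{thm:main}, let $\kappa\ge2p$ and $D\approx n^{d/(2p+d)}$. Then, for every $f_0\in\Hol^p$, w.p.a.1,
\[
\Err(\hat f)\approx n^{-\frac{2p}{2p+d}\cdot\frac\kappa{\kappa+2}} .
\]
\end{corollary}

Since $\kappa$ can be arbitrarily large, Brown's subgaussian assumption cannot be replaced by a moment condition of any finite order. The next theorem shows that changing the architecture does not repair this.

\begin{theorem}\label{thm:noarch}
There is a function $f_\dagger\in\Hol^p$, not depending on $n$, such that the following holds in the setting of Theorem \ref{thm:main} when $f_0=f_\dagger$. W.p.a.1, simultaneously for all $L\ge L_0$ and $H\ge H_0$ with $D\le n(\log n)^{-A}$, and all $\hat f$ satisfying \eqref{eq:fhat}:
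\begin{enumerate}
\item For least squares, $\Err(\hat f)\approx D^{-a}+(D/n)^\gamma$. Hence $\Err(\hat f)\gtrapprox n^{-\rL}$.
\item For every loss in Assumption \ref{as:est}, $\Err(\hat f)\gtrapprox n^{-r}$, where
\[
\frac1r=1+\max\Big\{\frac d{2p},\frac d\kappa\Big\}+\frac1{\kappa+1}>\frac1{\rS}.
\]
\end{enumerate}
For the empirical error, the lower bounds $n^{-\rL}$ and $n^{-r}$ hold with no upper limit on $D$.
\end{theorem}

By Theorem \ref{thm:main}(i), least squares with $D\asymp n^{\gamma/(a+\gamma)}$ has error $\lessapprox n^{-\rL}$ for every $f_0\in\Hol^p$. The exponent $\rL$ is therefore exact. Because the lower bounds are simultaneous, they apply to any data-driven choice of $(L,H)$ in the stated range, and even to a choice made with knowledge of $f_0$. Some limit on $D$ is needed for the theoretical error, since a large enough network can fit each observation with a narrow spike and stay close to $f_0$ elsewhere.

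\begin{remark}\label{rem:start}
\textbf{(Nonstationarity)} Theorems \ref{thm:main} and \ref{thm:noarch} also hold when $X_1$ is fixed. By Lemma \ref{lem:arch}(i), that process can be coupled with the stationary one so that w.p.a.1 they agree after $\lceil\log n\rceil$ periods. By \eqref{eq:lip} below, the initial observations change criterion differences and empirical errors by $O_P((\log n)^5/n)$. This is absorbed by $\theta_n$ and is negligible in the error bounds.
\end{remark}

\subsection{Stratified networks}

The loss of efficiency arises because one network can spend its capacity anywhere. It disappears when each volatility range has its own network. For integers $0\le j\le\log_2n$ let $S_j=\{x:2^j\le\jb{x}<2^{j+1}\}$. The candidates $(f,D)$ are the pair $(0,0)$ and all pairs with $f\in\Net(L,H,2)$ and $D=(LH)^2\le n$. Let $(\hat f_j,\hat D_j)$ minimize, to within $1/n$,
\begin{equation}\label{eq:strat}
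\frac1n\sum_{t=1}^n\big[Y_t-f(X_t)\big]^2\one_{S_j}(X_t)+\frac{4^jD(\log n)^5}n .
\end{equation}
Set $\hat f_{\mathrm{str}}=\sum_j\hat f_j\one_{S_j}$. This estimator does not use $p$, $\kappa$ or $h$.

\begin{theorem}\label{thm:strat}
Under Assumption \ref{as:model}, w.p.a.1, $\|\hat f_{\mathrm{str}}-f_0\|^2\le Cn^{-\rM}(\log n)^6$.
\end{theorem}

\section{Summary and extensions}\label{sec:conc}

ARCH errors produce three regimes. When $\kappa\le2p$, Stone's rate is out of reach and a well-tuned least squares network is minimax. When $2p<\kappa<2p(d+2)/d$, Stone's rate is out of reach and the network is slower than the minimax rate. When $\kappa\ge2p(d+2)/d$, Stone's rate is attainable, but not by a single network trained with squared, absolute or Huber loss.

Several questions remain. The results identify powers of $n$, and I have not tried to optimize the logarithms. For median and Huber regression, Theorem \ref{thm:noarch}(ii) rules out Stone's rate but does not identify the best exponent over architectures. It is also open whether a single network can be made minimax by weighting the observations, as \citet{ling} does in linear autoregressions. Finally, the lower bounds concern near-global minimizers, and do not cover early stopping or penalized training.

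\appendix

\section{Proofs for Section \ref{sec:setting}}\label{app:A}

Throughout the appendix $n$ is large, and $c\jb{x}\le h(x)\le C\jb{x}$ is used without comment.

\begin{proof}[Proof of Lemma \ref{lem:arch}]
(i) Let $\eta=(1-\sum_{i\ge1}\alpha_i)/d$, $c_i=\sum_{j\ge i}\alpha_j+(d-i+1)\eta$, and $V(x)=\sum_{i=1}^dc_ix_i^2$. Then $c_1=1$, $c_{d+1}=0$, and $\alpha_i+c_{i+1}=c_i-\eta\le(1-\eta)c_i$. Hence
\[
\E[V(X_{t+1})\mid X_t=x]\le(1-\eta)V(x)+1+\alpha_0 .
\]
The $d$-step transition density is a product of $d$ normal densities. It is bounded below on $[0,1]^d$, uniformly in $f_0$ and in starting points from any bounded set. Apply Harris' theorem to the $d$-step kernel, in the form of \citet{hairer}, whose constants depend only on the drift and minorization constants. This gives the unique invariant law, the total variation bound, and $\int V\,d\pi\le C$. For a stationary Markov chain, $\beta(j)$ is the $\pi$-average of the total variation distance to $\pi$ after $j$ steps \citep{davydov}. Since $Z_t$ is a function of $(X_t,X_{t+1})$, the mixing bound follows.

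(ii) I first show that there is a constant $K$ such that, in the usual stochastic order,
\begin{equation}\label{eq:order}
\sigma|\xi|\ \preceq\ |u+\sigma\xi|\ \preceq\ (\sigma^2+K)^{1/2}|\xi|
\qquad\text{for }|u|\le1,\ \sigma^2\ge\alpha_0 .
\end{equation}
The first relation holds because an interval of given length has the largest normal probability when it is centered at zero. For the second, suppose that $\sigma^2\ge2$. The ratio of the density of $|u+\sigma\xi|$ to that of $(\sigma^2+2)^{1/2}|\xi|$ is proportional to
\[
\cosh(uy/\sigma^2)\exp\big\{-y^2/[\sigma^2(\sigma^2+2)]\big\}.
\]
Its logarithmic derivative is at most $y\{\sigma^{-4}-2/[\sigma^2(\sigma^2+2)]\}\le0$, so any $K\ge2$ works. Now suppose that $\alpha_0\le\sigma^2<2$. Then $\Pr(|u+\sigma\xi|\le y)$ is at least $cy$ for $y\le2$, and at least $\Pr(3|\xi|\le y)$ for $y\ge2$. For large $K$ both bounds are at least $\Pr(\sqrt K|\xi|\le y)$. This proves \eqref{eq:order}.

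Let $Y_t^\circ$ be the stationary ARCH process, with lag vectors $X_t^\circ$ and innovations $\xi_t^\circ$. Construct $Y_t$ recursively. Given the past, let $|Y_t|$ be the increasing transformation of $|\xi^\circ_t|$ that has the required conditional law, and draw the sign from its conditional law using independent randomness. By \eqref{eq:order},
\[
h(X_t)|\xi_t^\circ|\le|Y_t|\le\big(h(X_t)^2+K\big)^{1/2}|\xi_t^\circ| .
\]
Put $K_1^2=1+K/\alpha_0$. Each of the inequalities $|Y_t^\circ|\le|Y_t|$ and $|Y_t|\le K_1|Y_t^\circ|$ holds at time $t$ if it holds at the $d$ preceding times. If $X_1=0$, the second holds for all $t$, which gives the claim for that start. If $X_1=X_1^\circ$, both hold for all $t$. Letting $t\to\infty$ and using (i) and the tail of $Y_t^\circ$ gives
\begin{equation}\label{eq:tails}
cR^{-\kappa}\le\pi(\jb{x}\ge R)\le CR^{-\kappa},\qquad R\ge1 .
\end{equation}

(iii) By \eqref{eq:tails} there is a constant $K_2\ge2$ with $\pi(R\le\jb{x}\le K_2R)\ge cR^{-\kappa}$. Start from such an $x$ and follow any path whose next $d$ values lie in $[R,2R]$. Every state on the path satisfies $R\le\jb{\cdot}\le K_2R$, so each one-step density is at least $c/R$. The $d$-step density is thus at least $cR^{-d}$ on $U_R$, and invariance of $\pi$ gives the claim.
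\end{proof}

The remaining proofs use the following functions. Fix a smooth $\psi:\R^d\to[0,1]$ that is supported in $(0,1)^d$ and equals one on $[1/4,3/4]^d$. Given a cube divided into $m$ congruent subcubes of side $w$, let $\psi_1,\dots,\psi_m$ be the rescaled copies of $\psi$ on the subcubes, and set
\begin{equation}\label{eq:bumps}
g_\omega=\sum_{i=1}^m\omega_i\psi_i,\qquad\omega\in\{-1,1\}^m .
\end{equation}
There is a $c_0\in(0,1]$ such that $c_0w^pg_\omega\in\Hol^p$ whenever $w\le1$. The same is true of locally finite sums of such functions built on cubes with disjoint interiors.

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
Take $(R,w)$ to be either $(1,1/\lceil n^{1/(2p+d)}\rceil)$ or $(\lceil n^{1/(\kappa+d+2)}\rceil,1)$. Divide $U_R$ into $m=(R/w)^d$ subcubes and let $f_\omega=c_1w^pg_\omega$, with $c_1\le c_0$. By the Varshamov--Gilbert bound \citep[Lemma 2.9]{tsybakov}, there are $2^{m/8}$ sign vectors at pairwise Hamming distance at least $m/8$. For any two of them, $\int_{U_R}(f_\omega-f_{\omega'})^2dx\ge cc_1^2w^{2p}R^d$.

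Let $P_\omega$ be the law of the chain with mean $f_\omega$, started from zero at time $1-n$ and observed up to time $n$. By the chain rule and Lemma \ref{lem:arch}(ii),
\[
\mathrm{KL}(P_\omega,P_{\omega'})
=\sum_{t=1-n}^n\E_\omega\frac{(f_\omega-f_{\omega'})^2(X_t)}{2h(X_t)^2}
\le Cc_1^2nw^{2p}R^{-\kappa-2}\le Cc_1^2m .
\]
For small $c_1$, Fano's inequality shows that every estimator of $\omega$ errs with probability at least $3/4$ under some $P_\omega$. By Lemma \ref{lem:arch}(i), the law of $(Z_1,\dots,Z_n)$ under $P_\omega$ is within $Ce^{-cn}$ of the stationary law. So the error probability is at least $1/2$ under stationarity.

By Lemma \ref{lem:arch}(iii), an estimate with $\|\hat f-f_\omega\|^2<cR^{-\kappa}w^{2p}$, for small $c$, identifies $\omega$ as the nearest candidate in $L^2(U_R,dx)$. The two choices of $(R,w)$ give the lower bounds $cn^{-2p/(2p+d)}$ and $cn^{-\kappa/(\kappa+d+2)}$. The larger is $cn^{-\rM}$.
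\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:B}

Step I bounds the empirical process. Step II finds a function that lowers the criterion by fitting noise. Steps III to V prove the three parts of the theorem. The supporting Lemmas \ref{lem:dev} and \ref{lem:approx} are in Appendix \ref{app:D}.

\subsection{Preliminaries}

Write $\lambda=\log n$, $\varepsilon_t=h(X_t)\xi_t$ and $q_f(Z_t)=\ell(Y_t-f(X_t))$. Let $P$ denote the stationary expectation and $P_n$ the sample average. Set
\[
s(\rho)=\min\{\rho,T\},\quad
\|\Delta\|_s=\big\|s(\jb{\cdot})\Delta\big\|,\quad
\Gamma_t=\jb{X_t}(1+|\xi_t|),\quad
\mu=\frac12-\frac1\kappa .
\]
Then $0<\mu<1/2$, $s(\rho)$ is nondecreasing, and $s(\rho)/\rho$ is nonincreasing. Conditioning on $\xi_t$ in Lemma \ref{lem:arch}(ii) gives $\Pr(\Gamma_t\ge\rho)\le C\rho^{-\kappa}$. For $f,f'$ bounded by $B$, Assumption \ref{as:est} gives
\begin{equation}\label{eq:lip}
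|q_f-q_{f'}|(Z_t)\le CB\,s(\Gamma_t)\,|f-f'|(X_t),\qquad s(\Gamma_t)\le s(\jb{X_t})(1+|\xi_t|).
\end{equation}

The criterion has the following curvature. With $u=f(x)-f_0(x)$,
\begin{equation}\label{eq:curv}
\frac c{B^2}\,\frac{s(\jb{x})}{\jb{x}}\,u^2
\le\E[q_f-q_{f_0}\mid X_t=x]
\le C\,\frac{s(\jb{x})}{\jb{x}}\,u^2 ,
\end{equation}
where the lower bound holds for $|u|\le2B$ and the upper bound for $|u|\le2$. To verify this, let $\sigma=h(x)$ and $\phi(u)=\E\,\ell(\sigma\xi+u)$. The function $\phi$ is even and convex, the middle term of \eqref{eq:curv} is $\phi(u)-\phi(0)$, and
\[
\phi''(u)=\sigma^{-1}\E\big[\xi\,\ell'(\sigma\xi+u)\big]
=\sigma^{-1}\E\big[\xi_+\{\ell'(u+\sigma\xi)-\ell'(u-\sigma\xi)\}\big].
\]
For $|u|\le2$ this is at most $C\min\{\sigma,T\}/\sigma$. The last integrand is nonnegative, so restricting it to $\xi\ge2$ gives $\phi''(u)\ge c\min\{\sigma,T\}/\sigma$ for $|u|\le\sigma$. Thus $\phi(u)-\phi(0)\ge c\min\{\sigma,T\}\sigma^{-1}\min\{u^2,\sigma^2\}$. Finally $\min\{u^2,\sigma^2\}\ge cu^2/B^2$ for $|u|\le2B$.

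In Steps I to IV, $D$ is a power of two in $[1,n]$ and stands for all architectures with $D\le(LH)^2<2D$. This rounding affects only constants, and there are at most $2\lambda$ such values. Define
\[
\delta=D/n,\qquad R=\delta^{-1/(\kappa+2)},\qquad G=s(R)R^{-\kappa-1}.
\]
Since $\Lambda=R/s(R)$,
\begin{equation}\label{eq:ident}
\delta^\gamma=R^{-\kappa},\qquad
G=\frac{\delta^\gamma}\Lambda=\sqrt\delta\,s(R)R^{-\kappa/2},\qquad
R\delta\le G\le R^{-\kappa}.
\end{equation}
Also $n^{-\rS}\le D^{-2p/d}+\delta$ and $a\le2p/d$, so
\begin{equation}\label{eq:theta}
\theta_n\le C(D^{-a}+\delta).
\end{equation}

Let $\tau=\lambda^{-28}$. For $D\ge\lambda^{40}$, divide $U_R$ into $m=\lfloor(\tau D)^{1/d}\rfloor^d$ subcubes, so that $2^{-d}\tau D\le m\le\tau D$, and define $g_\omega$ by \eqref{eq:bumps}. Let $\mathcal F_D$ consist of $f_0$, all classes $\Net(L,H,B)$ with $(LH)^2<2D$, and, if $D\ge\lambda^{40}$, the $2^m$ functions $f_0+\tau g_\omega$. All its members are bounded by $B$. By \eqref{eq:pdim} and \citet[Theorem 12.2]{anthony}, on any $2n$ points $\mathcal F_D$ has a sup-norm $n^{-3}$-cover with at most $\exp(CD\lambda^2)$ elements.

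\subsection{Step I: Uniform deviation bounds}

Let $R_0=\delta^{-1/\kappa}=R^{1+2/\kappa}$. For $f,f'\in\mathcal F_D$, the function $(q_f-q_{f'})\one\{\Gamma\le R_0\}$ is bounded by $CB^2s(R_0)$ and has second moment at most $CB^2\|f-f'\|_s^2$, by \eqref{eq:lip}. Apply Lemma \ref{lem:dev} to these functions with $V=CD\lambda^2$.

The remaining part of $q_f-q_{f'}$ is bounded by $CB^2s(\Gamma)\one\{\Gamma>R_0\}$, and
\[
P\big[s(\Gamma)\one\{\Gamma>R_0\}\big]\le\frac{s(R_0)}{R_0}P\big[\Gamma\one\{\Gamma>R_0\}\big]\le Cs(R_0)\delta .
\]
By Markov's inequality, the corresponding sample average exceeds $\lambda^2$ times this bound with probability at most $\lambda^{-2}$. Moreover $s(R_0)\delta\le s(R)R^{2/\kappa}\delta=GR^{-2\mu}$. Recalling that $B\le\lambda^2$, we obtain w.p.a.1, for all $D$ and all $f,f'\in\mathcal F_D$,
\begin{equation}\label{eq:dev1}
|(P_n-P)(q_f-q_{f'})|\le\lambda^8\big(\sqrt\delta\,\|f-f'\|_s+GR^{-2\mu}\big).
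\end{equation}

Next suppose that $|\Delta|\le2B$ and $\|\Delta\|^2=yR^{-\kappa}$ with $y>0$. Splitting at $\jb{x}=\rho\ge1$ and using $\kappa>2$ gives
\[
\|\Delta\|_s^2\le s(\rho)^2\big(yR^{-\kappa}+CB^2\rho^{-\kappa}\big).
\]
Take $\rho=R\max\{1,y^{-1/\kappa}\}$ and use $s(\rho)\le s(R)\rho/R$. With \eqref{eq:ident} this gives
\begin{equation}\label{eq:interp}
\sqrt\delta\,\|\Delta\|_s\le CB\,G\,(y^\mu+y^{1/2}).
\end{equation}
Therefore \eqref{eq:dev1} implies, with $y=R^\kappa\|f-f'\|^2$,
\begin{equation}\label{eq:dev2}
|(P_n-P)(q_f-q_{f'})|\le\lambda^{11}G\big(y^\mu+y^{1/2}+R^{-2\mu}\big).
\end{equation}
Finally, apply Lemma \ref{lem:dev} to $(f-f_0)^2$, whose second moment is at most $4B^2\|f-f_0\|^2$. W.p.a.1, for all $D$ and all $f\in\mathcal F_D$,
\begin{equation}\label{eq:norms}
\big|\,\|f-f_0\|_n^2-\|f-f_0\|^2\big|\le\tfrac12\|f-f_0\|^2+\lambda^8\delta .
\end{equation}

\subsection{Step II: Fitting the noise}

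This step shows that w.p.a.1, for every $D\ge\lambda^{40}$, there is a data-dependent $\omega$ with
\begin{equation}\label{eq:gain}
Q_n(f_0+\tau g_\omega)-Q_n(f_0)\le-c\lambda^{-43}G .
\end{equation}
Let $\Psi=\sum_i\psi_i$ and define
\[
\zeta_{it}=\tfrac12\big[\ell(\varepsilon_t+\tau\psi_i(X_t))-\ell(\varepsilon_t-\tau\psi_i(X_t))\big],\qquad
e=\tfrac12(q_{f_0+\tau\Psi}+q_{f_0-\tau\Psi})-q_{f_0}.
\]
Put $M_{it}=\sum_{t'\le t}\zeta_{it'}$. The $\psi_i$ have disjoint supports, so choosing $\omega_i$ to be the sign of $M_{in}$ gives
\begin{equation}\label{eq:split}
Q_n(f_0+\tau g_\omega)-Q_n(f_0)=P_ne-\frac1n\sum_{i=1}^m|M_{in}| .
\end{equation}
By convexity $e\ge0$. By \eqref{eq:curv} and Lemma \ref{lem:arch}(ii), $Pe\le C\tau^2G$. Markov's inequality then gives $P_ne\le C\lambda^2\tau^2G$ for all $D$, w.p.a.1.

The innovations enter later covariates, so one cannot bound the $M_{in}$ by conditioning on the design. I use a martingale argument. We have $|\zeta_{it}|\le C\tau s(R)(1+|\xi_t|)$. If $\psi_i(X_t)=1$ and $|\xi_t|\ge1$, then $|\varepsilon_t|-\tau\ge cR$, and so $|\zeta_{it}|\ge c\tau s(R)$. By Lemma \ref{lem:arch}(iii),
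\begin{equation}\label{eq:vi}
v_i:=n\,\E\big[\zeta_{it}^2\one\{|\xi_t|\le\lambda\}\big]\ge c\tau^2s(R)^2\,\frac{nR^{-\kappa}}m\ge c\tau s(R)^2 .
\end{equation}
The last step uses $nR^{-\kappa}\ge D\ge m/\tau$. The function inside the expectation is bounded by $C\tau^2s(R)^2\lambda^2\le C\tau\lambda^2v_i$. By Lemma \ref{lem:dev} with $V=\lambda$, its sum over $t$ is $v_i(1+O(\sqrt\tau\lambda^2))$ with probability at least $1-n^{-5}$. Also $\max_t|\xi_t|\le\lambda$ w.p.a.1. Hence w.p.a.1, for all $D$ and $i$,
\begin{equation}\label{eq:qv}
v_i/2\le\sum_{t=1}^n\zeta_{it}^2\le2v_i .
\end{equation}

If each term of an adapted sequence $\{b_t\}$ is symmetric given the past, then
\begin{equation}\label{eq:dlp}
\Pr\Big(\exists t:\ \Big|\sum_{t'\le t}b_{t'}\Big|\ge z,\ \sum_{t'\le t}b_{t'}^2\le v\Big)\le2e^{-z^2/(2v)} .
\end{equation}
This is an inequality of \citet{delapena}. It holds because $\cosh u\le e^{u^2/2}$ makes $\exp\sum_{t'\le t}(ub_{t'}-u^2b_{t'}^2/2)$ a supermartingale. Given the past, $\zeta_{it}$ is an odd function of $\xi_t$. So \eqref{eq:qv} and \eqref{eq:dlp} give $\max_t|M_{it}|\le\lambda\sqrt{v_i}$ for all $D$ and $i$, w.p.a.1. Now expand
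\[
\sum_i\frac{M_{in}^2}{v_i}=\sum_i\frac1{v_i}\sum_t\zeta_{it}^2+2\sum_tb_t,\qquad
b_t=\sum_i\frac{M_{i,t-1}\zeta_{it}}{v_i}.
\]
Each $b_t$ is symmetric given the past and has at most one nonzero summand. On the events above, $\sum_tb_t^2\le2m\lambda^2$. By \eqref{eq:dlp} again, $|\sum_tb_t|\le\lambda^2\sqrt m$ for all $D$, w.p.a.1. Since $m\ge2^{-d}\lambda^{12}$, it follows that $\sum_iM_{in}^2/v_i\ge m/4$. Using $|M_{in}|\le\lambda\sqrt{v_i}$, \eqref{eq:vi} and \eqref{eq:ident},
\[
\frac1n\sum_i|M_{in}|\ge\frac m{4n\lambda}\min_i\sqrt{v_i}
\ge\frac{c\tau}\lambda\,s(R)R^{-\kappa/2}\sqrt{\frac mn}
\ge\frac{c\tau^{3/2}}\lambda\,G=c\lambda^{-43}G .
\]
As $\lambda^2\tau^2=\lambda^{-54}$, \eqref{eq:split} gives \eqref{eq:gain}.

\subsection{Step III: Upper bound}

From here on, work on the events of Steps I and II, which do not depend on $A$. Lemma \ref{lem:approx} with $g=0$ gives $\bar f\in\Net(L,H,B)$ with $|\bar f-f_0|\le1$ and $\|\bar f-f_0\|^2\le\lambda^CD^{-a}$. By \eqref{eq:fhat},
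\[
P(q_{\hat f}-q_{f_0})\le P(q_{\bar f}-q_{f_0})+\theta_n+|(P_n-P)(q_{\hat f}-q_{\bar f})| .
\]
Let $y=R^\kappa\|\hat f-f_0\|^2$ and $z=(\|\bar f-f_0\|^2+\theta_n)/G$. Restricting \eqref{eq:curv} to $\jb{x}\le R$ shows that the left side is at least $cB^{-2}G(y-CB^2)$. Since $R^\kappa\|\hat f-\bar f\|^2\le2y+2z$, \eqref{eq:curv} and \eqref{eq:dev2} give
\[
cB^{-2}(y-CB^2)\le Cz+C\lambda^{11}\big(1+\sqrt{y+z}\big).
\]
Hence $y\le\lambda^C(1+z)$. By \eqref{eq:ident} and \eqref{eq:theta},
\[
R^{-\kappa}z\le\lambda^C\Lambda D^{-a}+C\Lambda\delta,\qquad\Lambda\delta\le R\delta\le\delta^\gamma .
\]
This proves (i) for the theoretical error, and \eqref{eq:norms} gives it for the empirical error.

\subsection{Step IV: Lower bound}

Let $K=60/\mu$. The conditions of (ii) imply $D\ge\lambda^{40}$, $D^{-a}\le C\lambda^{-A}G$, and $R\ge\lambda^{A/(\kappa+2)}$. Let $g=\tau g_\omega$ be the function in \eqref{eq:gain}, and let $\tilde f=\bar f+\bar g\in\Net(L,H,B)$ be given by Lemma \ref{lem:approx}. If $A$ is large enough, \eqref{eq:ident} and \eqref{eq:theta} give
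\begin{equation}\label{eq:small}
\|\bar f-f_0\|^2+\theta_n\le\lambda^{-K}G\le\lambda^{-K}R^{-\kappa},\qquad R^{-2}\le\lambda^{-K}.
\end{equation}

Since $Pq_{f_0+g}\ge Pq_{f_0}$,
\[
Q_n(\tilde f)-Q_n(f_0+g)\le P(q_{\tilde f}-q_{f_0})+|(P_n-P)(q_{\tilde f}-q_{f_0+g})| .
\]
By \eqref{eq:curv} and $|\bar g|\le\tau\one_{U_R}$, the first term on the right is at most $C(\lambda^{-K}+\tau^2)G$. For the second term, \eqref{eq:interp} and \eqref{eq:small} give $\sqrt\delta\,\|\bar f-f_0\|_s\le C\lambda^{-58}G$. Also $|\bar g-g|\le C\tau^2\lambda^4\one_{U_R}$, so $\sqrt\delta\,\|\bar g-g\|_s\le C\lambda^{-52}G$. By \eqref{eq:dev1}, the second term is at most $C\lambda^{-44}G$. Together with \eqref{eq:gain} and \eqref{eq:small}, this shows that
\begin{equation}\label{eq:netgain}
Q_n(\tilde f)+\theta_n\le Q_n(f_0)-\lambda^{-44}G .
\end{equation}

By \eqref{eq:fhat}, $Q_n(\hat f)\le Q_n(f_0)-\lambda^{-44}G$, whereas $Pq_{\hat f}\ge Pq_{f_0}$. With $y=R^\kappa\|\hat f-f_0\|^2$, \eqref{eq:dev2} therefore gives
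\[
\lambda^{-55}\le y^\mu+y^{1/2}+\lambda^{-60}.
\]
Hence $y\ge c\lambda^{-55/\mu}$. By \eqref{eq:norms} and $R^\kappa\delta=R^{-2}$,
\[
R^\kappa\|\hat f-f_0\|_n^2\ge y/2-\lambda^{8-60/\mu}\ge c\lambda^{-55/\mu},
\]
because $5/\mu>10$. Since $R^{-\kappa}=\delta^\gamma$, this proves (ii).

\subsection{Step V: Large networks}

Let $(LH)^2>n\lambda^{-A}$. Decreasing $L$ or $H$ one unit at a time produces $L'\in[L_0,L]$ and $H'\in[H_0,H]$ with $n\lambda^{-A}/4<(L'H')^2\le n\lambda^{-A}$. This smaller architecture satisfies the conditions of (ii) and is contained in $\Net(L,H,B)$. So \eqref{eq:netgain} holds for some $\tilde f\in\Net(L,H,B)$, with $G\ge\delta\ge\lambda^{-A}/8$. By \eqref{eq:lip} and the Cauchy--Schwarz inequality,
\[
\lambda^{-44-A}/8\le Q_n(f_0)-Q_n(\hat f)\le CB\,(P_n\Gamma^2)^{1/2}\|\hat f-f_0\|_n .
\]
Since $\kappa>2$, $P_n\Gamma^2\le\lambda$ w.p.a.1. Part (iii) follows for $A\ge100$. \qed

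\section{Remaining proofs for Section \ref{sec:dnn}}

\begin{proof}[Proof of Corollary \ref{cor:brown}]
Here $D^{-a}\approx\delta\approx n^{-\rS}$. Thus $\Lambda D^{-a}\lessapprox R\delta=\delta^\gamma/R$, and $R$ grows like a positive power of $n$. Parts (i) and (ii) of Theorem \ref{thm:main} both apply, and give $\Err(\hat f)\approx\delta^\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:noarch}]
Take $f_\dagger$ from Lemma \ref{lem:hard}. Let $b=(\kappa+1)/(\kappa+2)$, so that $\delta^\gamma/\Lambda\ge\delta^b$. I claim that for $D\le n\lambda^{-A}$,
\begin{equation}\label{eq:curve}
\Err(\hat f)\gtrapprox D^{-a}+\delta^\gamma/\Lambda .
\end{equation}
If $\Lambda D^{-a}\le\lambda^{-A}\delta^\gamma$, this follows from Theorem \ref{thm:main}(ii). Otherwise $D^{-a}>\lambda^{-A}\delta^\gamma/\Lambda\ge\lambda^{-A}\delta^b$, and Lemma \ref{lem:hard} gives \eqref{eq:curve} for the theoretical error. In that case $\delta\le n^{-c}$, so $\delta\le\lambda^A\delta^{1-b}D^{-a}\le n^{-c}D^{-a}$. Then \eqref{eq:norms} gives \eqref{eq:curve} for the empirical error.

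For any $b'>0$, we have $D^{-a}+(D/n)^{b'}\ge n^{-1/(1/a+1/b')}$. Taking $\Lambda=1$ and $b'=\gamma$, and using Theorem \ref{thm:main}(i) for the upper bound, proves (i). Taking $b'=b$ proves (ii). The last assertion follows from Theorem \ref{thm:main}(iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:strat}]
Fix $j$. Let $\rho=2^j$, $\|\Delta\|_{S_j}=\|\Delta\one_{S_j}\|$, and $q_f=(Y-f(X))^2\one_{S_j}(X)$. Consider pairs of candidates $f,f'$ whose sizes sum to a given integer $k\in[1,2n]$. The functions $(q_f-q_{f'})\one\{|\xi|\le\lambda\}$ are bounded by $C\rho\lambda$ and have second moment at most $C\rho^2\|f-f'\|_{S_j}^2$. The truncation changes their means by at most $\rho/n$, and w.p.a.1 it changes no sample value. Apply Lemma \ref{lem:dev} with $V=Ck\lambda^2$. W.p.a.1, for all $j$, all $k$ and all such pairs,
\[
|(P_n-P)(q_f-q_{f'})|
\le C\rho\|f-f'\|_{S_j}\sqrt{\frac{k\lambda^3}n}+\frac{C\rho k\lambda^4}n
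\le\frac14\|f-f'\|_{S_j}^2+\frac{\rho^2k\lambda^5}n .
\]
This is trivial for $k=0$. Combine it with \eqref{eq:strat} and $P(q_f-q_{f_0})=\|f-f_0\|_{S_j}^2$. The terms in $\hat D_j$ cancel, and for every candidate $(f,D)$,
\[
\|\hat f_j-f_0\|_{S_j}^2\le3\|f-f_0\|_{S_j}^2+\frac{4\rho^2D\lambda^5}n+\frac2n .
\]

Let $R_n=n^{1/(\kappa+d+2)}$. For $\rho>R_n$, use the candidate $(0,0)$. The right side is then at most $C\rho^{-\kappa}+2/n\le Cn^{-\rM}$.

For $\rho\le R_n$, take $D\asymp\rho^d(n/\rho^{\kappa+d+2})^{d/(2p+d)}$, which is $o(n)$. Since $f_0(2\rho\,\cdot)\in C\rho^p\Hol^p$, \eqref{eq:yang} below gives a candidate with $|f-f_0|\le C\rho^pD^{-p/d}$ on $S_j$. The right side is then at most
\[
C\lambda^5\rho^{-\kappa}\big(\rho^{\kappa+d+2}/n\big)^{2p/(2p+d)} .
\]
This is monotone in $\rho$, and its values at $\rho=1$ and $\rho=R_n$ are at most $C\lambda^5n^{-\rM}$. Sum over the at most $2\lambda$ values of $j$. The region outside the sets $S_j$ contributes at most $Cn^{-\kappa}$.
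\end{proof}

\section{Supporting results}\label{app:D}

Networks are continuous in their weights, so all suprema above can be taken over countable classes and are measurable.

\begin{lemma}\label{lem:dev}
Let $\mathcal G$ be a countable class of functions of $Z_t$ bounded by $M$. Suppose that on any $2n$ points it has a sup-norm $Mn^{-2}$-cover with at most $e^V$ elements, where $V\ge\lambda$. Under Assumption \ref{as:model}, with probability at least $1-n^{-5}$,
\[
|(P_n-P)g|\le C\Big(\sqrt{\frac{Pg^2\,V\lambda}n}+\frac{MV\lambda}n\Big)\qquad\text{for all }g\in\mathcal G .
\]
\end{lemma}

\begin{proof}
I use the following result of \citet[Theorem 6]{maurer}. Take an i.i.d.\ sample of size $N\ge16$ and a class of $[0,1]$-valued functions whose sup-norm $1/N$-covering number on any $2N$ points is at most $J$. Let $z=\log(10J/\eta)$. With probability at least $1-\eta$, every $u$ in the class satisfies
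\[
Pu-P_Nu\le\sqrt{18\,\widehat{\mathrm{Var}}(u)\,z/N}+15z/(N-1),
\]
where $\widehat{\mathrm{Var}}$ is the sample variance.

Apply this with $\eta=n^{-7}$ to the classes $1-g^2/M^2$ and $(1\pm g/M)/2$. The first gives $P_Ng^2\le2Pg^2+CM^2V/N$. The other two then give $|(P_N-P)g|\le C(\sqrt{Pg^2V/N}+MV/N)$.

By Lemma \ref{lem:arch}(i), there is an integer $k\le C\lambda$ with $n\beta(k)\le n^{-6}$. Split the sample according to $t$ modulo $k$. A subsample has size $N\asymp n/k$, and its law is within $N\beta(k)$ of that of an i.i.d.\ sample in total variation \citep{yu}. Apply the i.i.d.\ bound to each subsample and average. The total failure probability is at most $3kn^{-7}+n^{-6}$.
\end{proof}

The next lemma rests on an approximation theorem of \citet{yang}, which sharpens that of \citet{lu}. For every $p>0$ there are $L_1,H_1,C$, depending only on $(p,d)$, with the following property. If $\varphi\in\Hol^p$, $L\ge L_1$ and $H\ge H_1$, then some untruncated ReLU network $u$ of depth $L$ and width $H$ satisfies
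\begin{equation}\label{eq:yang}
\sup_{x\in[-1,1]^d}|u(x)-\varphi(x)|\le C(LH)^{-2p/d}.
\end{equation}

\begin{lemma}\label{lem:approx}
There are $L_0,H_0$, depending only on $(p,d)$, for which the following holds. Let $L\ge L_0$, $H\ge H_0$, $B\ge2$ and $1\le D\le\min\{n,(LH)^2\}$. Let $g=\tau g_\omega$, where $\tau\in[0,1]$ and $g_\omega$ is built from $m$ subcubes of some $U_R$. Then $\Net(L,H,B)$ contains a function $\bar f+\bar g$ with
\[
|\bar f-f_0|\le1,\quad\|\bar f-f_0\|^2\le\lambda^CD^{-a},\quad|\bar g|\le|g|,\quad|\bar g-g|\le C\tau\lambda^4\frac mD\one_{U_R}.
\]
\end{lemma}

\begin{proof}
Suppose that a continuous function $\varphi$ vanishes outside a cube and that a network approximates it to within $\epsilon$ on the cube. Add a first layer that projects the input onto the cube, and a last layer that applies $y\mapsto(y-\epsilon)_+-(-y-\epsilon)_+$. On all of $\R^d$, the resulting network lies between $0$ and $\varphi$ and is within $2\epsilon$ of $\varphi$. Call it a localized approximation.

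Let $\chi:\R^d\to[0,1]$ be smooth, equal to one on $[-1,1]^d$, and zero outside $[-2,2]^d$. Put $J=\lceil\log_2n\rceil$, $\chi_0=\chi$, and $\chi_j=\chi(2^{-j}\cdot)-\chi(2^{1-j}\cdot)\ge0$ for $1\le j\le J$. After rescaling,
\[
(\chi_jf_0)(2^{j+1}\cdot)\in C2^{jp}\Hol^p,\qquad g(2R\,\cdot)\in C\tau m\,\Hol^d,
\]
and these $J+2$ functions vanish outside $[-1,1]^d$. Choose $L_1$ and $H_1\ge2d$ so that \eqref{eq:yang} holds for both smoothness levels $p$ and $d$. Set $L_0=L_1+2$ and $H_0=H_1+2d+2$.

The architecture can compute the sum of $J+2$ localized approximations, each based on a network of depth $L'$ and width $H'$, in two cases. If $H\ge(J+2)H_1$, place them side by side, with $H'=\lfloor H/(J+2)\rfloor$ and $L'=L-2$. If $L\ge(J+2)(L_1+2)$, place them one after another, with $L'=\lfloor L/(J+2)\rfloor-2$ and $H'=H-2d-2$. The other $2d+2$ nodes carry the input and the running sum. In both cases $(L'H')^2\ge cD/\lambda^2$. If neither case applies, then $D\le C\lambda^4$ and $\bar f=\bar g=0$ satisfies the lemma.

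Let $\bar g$ be the localized approximation of $g$, and let $\bar f$ be the sum of those of the $\chi_jf_0$. The claims about $\bar g$ follow from \eqref{eq:yang}. The function $\bar f$ lies between $0$ and $f_0$. Hence $|\bar f-f_0|\le1$ and $|\bar f+\bar g|\le2$, so truncation at $B$ has no effect. Since $\chi_j(x)\ne0$ implies $2^{j-1}\le\jb{x}$, and $\sum_j\chi_j(x)=1$ for $\jb{x}\le n$,
\[
|\bar f(x)-f_0(x)|\le C\min\big\{1,\lambda^2\jb{x}^d/D\big\}^{p/d}\qquad\text{for all }x .
\]
By Lemma \ref{lem:arch}(ii),
\[
\|\bar f-f_0\|^2\le C\sum_{j\ge0}2^{-j\kappa}\min\{1,\lambda^22^{jd}/D\}^{2p/d}\le C\lambda(\lambda^2/D)^a .\qedhere
\]
\end{proof}

The last lemma applies the counting method of \citet{maiorov} at all scales at once.

\begin{lemma}\label{lem:hard}
There is an $f_\dagger\in\Hol^p$ with the following property. When $f_0=f_\dagger$, for all $L,H,B\ge1$ and all $f\in\Net(L,H,B)$,
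\[
\|f-f_\dagger\|^2\ge cD^{-a}[\log(2D)]^{-C},\qquad D=(LH)^2 .
\]
\end{lemma}

\begin{proof}
If $\kappa>2p$, let $I_j=[j,j+1]^d$ and $w_j=2^{-j}$. Otherwise let $I_j=U_{2^j}$ and $w_j=1$. Divide $I_j$ into $m=2^{jd}$ subcubes of side $w_j$, and define $g_\omega$ by \eqref{eq:bumps}. Measure distances in $L^2$ of the uniform distribution on $I_j$, and let $\epsilon=\frac14(\int\psi^2)^{1/2}$.

Call $\omega$ \emph{easy} if $g_\omega$ is within $\epsilon$ of a member of some $\Net(L,H,1)$ with $D\log(2D)\le c_2m$, where $c_2$ is a small constant. There are at most $m$ such architectures. By \citet{haussler}, a $[-1,1]$-valued class of pseudo-dimension $V$ has an $\epsilon$-cover with at most $C^V$ elements. So by \eqref{eq:pdim} these networks have an $\epsilon$-cover with at most $me^{Cc_2m}$ elements, where $C$ does not depend on $c_2$.

If two easy vectors are attached to the same element of the cover, their functions are within $4\epsilon$ of each other. The vectors then differ in at most $m/4$ coordinates. A Hamming ball of that radius has at most $2^me^{-m/8}$ points. The fraction of easy vectors is therefore at most $me^{Cc_2m-m/8}$. For small $c_2$ and all $j\ge j_0$ this is less than one, so we can choose a vector $\omega^{(j)}$ that is not easy. Define
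\[
f_\dagger=c_0\sum_{j\ge j_0}w_j^pg_{\omega^{(j)}}\in\Hol^p .
\]

Given $f\in\Net(L,H,B)$, take the smallest $j\ge j_0$ with $D\log(2D)\le c_22^{jd}$. The truncation of $f/(c_0w_j^p)$ to $[-1,1]$ belongs to $\Net(L,H,1)$, and truncating does not increase the distance to $g_{\omega^{(j)}}$. Therefore
\[
\int_{I_j}(f-f_\dagger)^2dx\ge cw_j^{2p}\,\mathrm{vol}(I_j).
\]
By Lemma \ref{lem:arch}(iii), $\|f-f_\dagger\|^2$ is at least $cj^{-\kappa-d}2^{-2pj}$ in the first case and $c2^{-\kappa j}$ in the second. Since $2^{jd}\le CD\log(2D)$, the lemma follows.
\end{proof}

\end{document}
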